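# Asymptotically Sharp Reliability Conditions for Dynamic-Key LWE-Based Encrypted Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers single-input state feedback encrypted by a dynamic-key Learning-with-Errors (LWE) scheme, with a decoder that only rescales the decrypted value. Park and Kogiso proposed sufficient conditions on the quantization gains for stability without overflow. In their bounded-error model, we derive sufficient conditions and, when the encryption error bound exceeds the rounding error bound, necessary conditions that differ only by rounding terms. For an unstable plant with Mahler measure $M$ and a freely chosen feedback gain, the least ratio of plaintext modulus to error bound tends to $2(1+M)$ as the bound grows. We then treat untruncated Gaussian errors, with equal plaintext and ciphertext moduli proportional to the noise standard deviation. As the LWE dimension tends to infinity, we obtain a mean-square criterion that is exact except in the case of equality.

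## 1. Introduction

Many cyber-physical systems delegate control computations to a networked server, which exposes their measurements and controller parameters. Encrypted control protects these data by evaluating the control law on ciphertexts [1]. Schemes based on the LWE problem [2, 3] are attractive for this purpose because they are believed to resist quantum attacks, and a variant whose key changes at every step was proposed in [4]. Their ciphertexts are noisy, however, and their plaintext space is finite. A signal must therefore be amplified enough to dominate the noise, but not so much that it wraps around the modulus.

Several studies give sufficient conditions for this balance. In [5] and [6], dynamic quantizers yield asymptotic stability under Paillier and ElGamal encryption, which are noiseless. In [7], LWE errors are handled as bounded perturbations, and the modulus covers the range of the controller output. In [8] and [9], time-varying scaling and an actuator with memory give asymptotic convergence with a finite modulus.

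The closest work is that of Park and Kogiso [10], who call an encrypted loop *reliable* if it is asymptotically stable and free of overflow. Their main theorem prescribes an interval for each quantization gain by means of a quadratic Lyapunov function. It does not determine how conservative these intervals are, or how large the modulus must be for a reliable design to exist. It also assumes that every Gaussian error stays below a fixed bound, an event of probability zero over an infinite horizon.

The objective of this study is to replace these conditions by two-sided ones, for the same single-input architecture and the same rescaling decoder. The contributions are as follows.

(i) For a given feedback gain and an encryption error bound $\bar e$, we obtain a sufficient range for the state quantization gain and a test for the existence of a reliable update rule. When $\bar e$ exceeds the rounding error bound, both are optimal up to rounding terms (Theorem 1). We also show that the upper limit in [10] needs a correction.

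(ii) For an unstable plant and $\bar e\ge1$, no design stabilizes against all bounded errors unless the plaintext modulus exceeds $2(1+M)\bar e$. Here $M$ is the product of the moduli of the unstable eigenvalues. The constant $2(1+M)$ is optimal when the feedback gain may be chosen (Theorem 2).

(iii) We remove the boundedness assumption, for equal plaintext and ciphertext moduli and in the limit of large LWE dimension $n$. We find the critical quantization gain and a two-sided condition on the modulus for mean-square reliability, with wrap-around included in the dynamics (Theorem 3). For a fixed error distribution and radix, a modulus of order $\sqrt{n\log n}$ suffices, whereas the error bound of [10] forces order $n\log n$ for unstable plants.

The rules attaining the optimal moduli in (ii) and (iii) use the feedback gain on the plant side. Rules that use only a norm of the state, as in [10], are covered by Theorem 1 and Theorem 3(a).

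The main idea is that a noisy word of finite length acts as a multiplicative uncertainty in the input. The role of $M$ under such uncertainty is known for quadratic stabilization [11, 12] and mean-square stabilization [13, 14], and scalar plants under arbitrary controllers are treated in [15]. We combine these ideas with Barabanov norms [16] and a volume count of the kind used for data-rate theorems [17]. Average-case noise estimates are common in homomorphic encryption, often under an independence heuristic [18]. No such heuristic is used here.

## 2. Preliminaries

### 2.1 Notations

We write $\lceil z\rfloor:=\lfloor z+\frac12\rfloor$, and $[z]_t$ for the representative of $z$ modulo $t$ in $(-t/2,t/2]$. Both act entrywise. We let $\mathbb Z_t:=\mathbb Z\cap(-t/2,t/2]$. For row and column vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. The centered discrete Gaussian distribution on $\mathbb Z$ with standard deviation $\sigma$ is $\mathcal D(0,\sigma)$, and $Z$ is a standard normal variable.

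### 2.2 Dynamic-Key LWE Encryption Scheme

We recall what is needed from [4, 10]. The parameters are $(n,t,q,\sigma,\nu,d)$, where $t,q,\nu\ge2$ are powers of two, $t\le q$, and $\nu^{d-1}<q\le\nu^d$. For $a\in\mathbb Z_q$, let $g(a)\in\mathbb Z^d$ be the vector of base-$\nu$ digits of $|a|$, multiplied by the sign of $a$. For $\mathbf c\in\mathbb Z_q^{n+1}$, the vector $G^{-1}(\mathbf c)$ stacks the digit vectors of its entries, and $G$ is the gadget matrix with $GG^{-1}(\mathbf c)=\mathbf c$. The key is $\mathsf{sk}\in\mathbb Z_q^n$, and $\tau:=[1;\mathsf{sk}]$.

- $\mathsf{Enc}_v(z)$ draws a uniform $a\in\mathbb Z_q^n$ and $\omega\sim\mathcal D(0,\sigma)$. It returns $[b;a]$ with $b=[-\mathsf{sk}^\top a+\frac qt z+\omega]_q$.
- $\mathsf{Enc}_G(z)$ returns a matrix $\mathbf C$ with $\tau^\top\mathbf C\equiv z\tau^\top G+E\pmod q$. The row $E$ has $(n+1)d$ independent entries from $\mathcal D(0,\sigma)$.
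- $\mathsf{Dec}(\mathbf c)$ returns $[\lceil\frac tq\tau^\top\mathbf c\rfloor]_t$.
- The update adds a random vector to $\mathsf{sk}$ and adjusts the first row of $\mathbf C$. The congruence for $\mathbf C$ then holds for the new key with the same $E$.

Each encryption uses fresh randomness.

## 3. Problem Description

### 3.1 Unencrypted Control Systems

The plant is
$$x(k+1)=A_px(k)+B_pu(k),\qquad x\in\mathbb R^{n_p},\quad u\in\mathbb R,$$
where $(A_p,B_p)$ is controllable. The intended control law is $u=Fx$.

We call the plant *unstable* if $A_p$ is not Schur. In that case, let $\lambda_1,\dots,\lambda_{n_u}$ be its eigenvalues of modulus at least one, with multiplicity, and define the Mahler measure $M:=\prod_i|\lambda_i|$. Taking the quotient by the stable subspace gives a surjective linear map $x\mapsto\xi\in\mathbb R^{n_u}$ with
$$\xi(k+1)=A_u\xi(k)+B_uu(k),\qquad|\det A_u|=M,\quad B_u\ne0.\tag{1}$$

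### 3.2 Encoder, Decoder, and Controller Encryption

Given quantization gains $\gamma_0,\gamma_1(k)>0$, put
$$\check F:=\lceil\gamma_0F\rfloor,\quad\check x(k):=\lceil\gamma_1(k)x(k)\rfloor,\quad\bar F:=\check F/\gamma_0,\quad\bar A_c:=A_p+B_p\bar F.$$
Each $\check F_j$ is encrypted once as $\mathbf C_j$, with error row $E_j$. From now on, $E$ denotes the collection of these rows. At each step, $\check x_j(k)$ is encrypted as $\mathbf c_j(k)$ with error $\omega_j(k)$, and the server returns $\sum_j\mathbf C_j(k)G^{-1}(\mathbf c_j(k))$. By Section 2.2, the decrypted value and the decoded input are
$$y(k)=[\check F\check x(k)+e(k)]_t,\qquad u(k)=\frac{y(k)}{\gamma_0\gamma_1(k)},\tag{2}$$
where
$$e(k)=\Big\lceil\frac tq\Big(\check F\omega(k)+\sum_{j=1}^{n_p}E_jG^{-1}(\mathbf c_j(k))\Big)\Big\rfloor.\tag{3}$$

A *rule* specifies $\gamma_1(k)$ as an arbitrary function of $x(0),\dots,x(k)$ and $y(0),\dots,y(k-1)$. If $x(k)=0$, we set $u(k)=0$, and conditions on $\gamma_1(k)$ are void. A *design* consists of $F$, $\gamma_0$ and a rule.

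### 3.3 Problem Statement

Let $L:=t/2-1$ be the largest magnitude that does not overflow. If all Gaussian samples have magnitude at most $\kappa\sigma$, then (3) gives $|e(k)|\le\bar e$ with [10, Lemma 2]
$$\bar e=\Big\lceil\frac tq n_p\kappa\sigma\big(\|\check F\|_\infty+(n+1)d\nu\big)\Big\rfloor.\tag{4}$$
The analysis in [10] uses only this bound. Accordingly, in the *bounded-error model*, $e(k)$ is an arbitrary integer sequence with $|e(k)|\le\bar e$. Our results in this model allow any integer $\bar e\ge0$ unless stated otherwise.

**Definition 1.** In the bounded-error model, a design is *numerically safe* if $\|\check F\|_\infty$, $\|\check x(k)\|_\infty$ and $|\check F\check x(k)+e(k)|$ are at most $L$ along every trajectory. It is *reliable* if, in addition, the origin is Lyapunov stable and every trajectory tends to zero.

In the *Gaussian model*, $e(k)$ is the actual error (3). We fix $E$ and take expectations over the randomness drawn during operation.

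**Definition 2.** In the Gaussian model, a design is *mean-square reliable* if $\|\check F\|_\infty$, $\|\check x(k)\|_\infty$ and $|\check F\check x(k)|$ never exceed $L$, and there are $C>0$ and $\lambda\in(0,1)$ such that $\mathbb E\|x(k)\|^2\le C\lambda^k\|x(0)\|^2$ for all $k$ and $x(0)$.

The last property implies $x(k)\to0$ almost surely. The three quantities in Definition 2 are those whose overflow is considered in [10]. Unbounded noise can still make the sum in (2) wrap around, and this effect remains part of the dynamics.

**Problem.** In each model, determine which gains and moduli make the encrypted control system reliable.

## 4. Error Analysis

### 4.1 Bounded Errors

Define $\beta_\pm:=\bar e\pm\frac12\|\check F\|_1$. When $\beta_+<L$, define the norms
$$N_+(x):=\max\Big\{\frac{\|x\|_\infty}{L},\frac{|\check Fx|}{L-\beta_+}\Big\},\qquad N_-(x):=\max\Big\{\frac{\|x\|_\infty}{L+1},\frac{|\check Fx|}{L-\beta_-}\Big\}.$$
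Call a step *safe* if $\|\check x\|_\infty\le L$ and $|\check F\check x|\le L-\bar e$. Since $e(k)$ may equal $\pm\bar e$, a design with $\|\check F\|_\infty\le L$ is numerically safe exactly when all its steps are safe.

**Lemma 1.** Let $\beta_+<L$. A step is safe if $\gamma_1N_+(x)\le1$, and only if $\gamma_1N_-(x)\le1$. At a safe step,
$$x(k+1)=\bar A_cx(k)+B_pw,\qquad|w|\le\frac{\beta_+}{\gamma_0\gamma_1}.$$
Moreover, $e=\bar e$ gives $w\ge\beta_-/(\gamma_0\gamma_1)$, and $e=-\bar e$ gives $w\le-\beta_-/(\gamma_0\gamma_1)$.

*Proof.* The first claim follows from $\|\check x-\gamma_1x\|_\infty\le\frac12$ and $|\check F\check x-\gamma_1\check Fx|\le\frac12\|\check F\|_1$. At a safe step, the reduction in (2) has no effect. Hence $\gamma_0\gamma_1w=\check F(\check x-\gamma_1x)+e$, which gives the other claims. ∎

### 4.2 Gaussian Errors

Define the noise scale
$$s:=\sigma\sqrt{n_p\,n\,d\,(\nu-1)(2\nu-1)/6}.$$
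We fix the plant and $\nu$, and consider a sequence of parameters with
$$t=q,\qquad\sigma\ge1,\qquad n\to\infty,\qquad d/n\to0,\qquad q/s\to\theta\in(0,\infty).\tag{5}$$
Then $q,d\to\infty$ and $\sigma/q\to0$. For $c\in\mathbb R$, let
$$Y_c:=[c+Z/\theta]_1,\qquad m_i(c):=\mathbb E\,Y_c^{\,i}\quad(i=1,2).$$
Each $m_i$ is the convolution of a bounded $1$-periodic function with a Gaussian density, so it is smooth and $1$-periodic. Moreover, $m_1$ is odd, $m_2$ is even, and $m_2>m_1^2$.

Let $\mathbb E_k$ denote expectation given everything determined before $\check x(k)$ is encrypted, including $E$ and the current key. Let $\mathbb E_k'$ condition on $\omega(k)$ as well. Although $E$ is never refreshed, the next lemma shows that one typical draw gives an accurate approximation at all steps.

**Lemma 2.** Under (5), there is $\eta_n=\eta_n(E)$, tending to zero in probability, such that for every design, initial state and step,
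$$\big|\mathbb E_k'(y/q)^i-m_i\big(\check F(\check x+\omega)/q\big)\big|\le\eta_n,\qquad i=1,2.\tag{6}$$
For each fixed $\check F$, after adding a deterministic null sequence to $\eta_n$, we also have
$$\big|\mathbb E_k(y/q)^i-m_i(\gamma_1\check Fx/q)\big|\le\eta_n,\qquad i=1,2.\tag{7}$$

*Proof.* Write $\mathbf c_j=[b_j;a_{j1};\dots;a_{jn}]$, and split $E_j$ into blocks $E_{j0},\dots,E_{jn}$ of length $d$. Since $t=q$,
$$e=\check F\omega+X+R,\qquad X:=\sum_{j=1}^{n_p}\sum_{l=1}^nE_{jl}\,g(a_{jl}),\qquad R:=\sum_{j=1}^{n_p}E_{j0}\,g(b_j).$$
We have $|R|\le\bar R:=\nu\sum_j\|E_{j0}\|_1$. The mean of $\bar R$ over $E$ is at most $n_pd\nu\sigma=o(s)$. Under $\mathbb E_k'$, the $a_{jl}$ are independent and uniform, so the law of $X$ depends only on $E$.

For uniform $a\in\mathbb Z_q$, the residue of $|a|$ modulo $q/2$ is uniform. Since $\nu^{d-1}$ divides $q/2$, the lowest $d-1$ digits of $|a|$ are uniform. In the mean of $g(a)$, all values cancel in pairs except $a=q/2$, which has one nonzero digit. Thus
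$$\mathbb E\|g(a)\|^2=d(\nu-1)(2\nu-1)/6+O(1),\qquad\|\mathbb E g(a)\|\le\nu/q.$$

We now use the two-copy argument of Hoeffding [19]. Form $X'$ from the same $E$ and an independent copy of $(a_{jl})$. With $E$ random, $(X,X')/s$ is a sum of $n_pn$ independent centered vectors. By the last display, its covariance tends to $I_2$. The fourth moment of $\mathcal D(0,\sigma)$ is $O(\sigma^4)$ for $\sigma\ge1$, so the fourth moments of the summands add up to $O(nd^2\sigma^4/s^4)=O(1/n)$. By Lyapunov's central limit theorem, $(X,X')/s$ converges in law to a pair of independent standard normal variables.

For each $z$, the first two moments of $\Pr(X/s\le z\mid E)$ therefore tend to $\Pr(Z\le z)$ and $\Pr(Z\le z)^2$. Hence this conditional probability converges in probability to $\Pr(Z\le z)$. By monotonicity, the convergence is uniform in $z$. It follows that the Lévy distance between the conditional law of $(X+R)/q$ and the law of $Z/\theta$ is bounded, for all $R$ with $|R|\le\bar R$, by a function of $E$ that tends to zero in probability.

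Next, if $W_n$ converges in law to $Z/\theta$, then
$$\sup_c\big|\mathbb E[c+W_n]_1^{\,i}-m_i(c)\big|\to0.$$
By periodicity and compactness, it suffices to check this along convergent sequences $c_n$. There it holds because $[\cdot]_1^{\,i}$ is bounded and continuous almost everywhere. Since $y/q=[\check F(\check x+\omega)/q+(X+R)/q]_1$, we obtain (6).

Finally, $m_i$ is Lipschitz and
$$\mathbb E_k|\check F(\check x+\omega)-\gamma_1\check Fx|/q\le\|\check F\|_1(\tfrac12+\sigma)/q\to0.$$
Averaging (6) over $\omega$ gives (7). ∎

## 5. Conditions for Reliability

### 5.1 Main Results

For a norm $N$ on $\mathbb R^{n_p}$, let $\mu(N)$ be the infimum of all $h>0$ such that every solution of
$$x(k+1)=\bar A_cx(k)+B_pw(k),\qquad|w(k)|\le N(x(k))/h\tag{8}$$
tends to zero, with $\inf\emptyset=\infty$. This reciprocal stability radius is monotone and positively homogeneous in $N$. Lemma 3 below characterizes it by a joint spectral radius and bounds it by an $H_\infty$ norm. In particular, it is finite exactly when $\bar A_c$ is Schur.

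**Theorem 1.** Consider the bounded-error model with $0<\|\check F\|_\infty\le L$ and $\beta_+<L$. Let $N$ be any norm and $h>0$.

(a) If $h>\beta_+\mu(N)/\gamma_0$, then every rule satisfying
$$\frac h{N(x(k))}\le\gamma_1(k)\le\frac1{N_+(x(k))}\quad\text{for all }k\tag{9}$$
is reliable, and the state converges exponentially.

(b) Every numerically safe rule satisfies $\gamma_1(k)\le1/N_-(x(k))$. If $\beta_->0$ and $h\le\beta_-\mu(N)/\gamma_0$, then no rule that always satisfies $\gamma_1(k)\le h/N(x(k))$ is reliable.

(c) If $\beta_+\mu(N_+)<\gamma_0$, then the rule $\gamma_1(k)=1/N_+(x(k))$ is reliable. Conversely, if $\beta_->0$ and some rule is reliable, then $\beta_-\mu(N_-)<\gamma_0$.

For $\beta_->0$, we have $N_-\le N_+\le\frac{L-\beta_-}{L-\beta_+}N_-$. Hence corresponding sufficient and necessary limits differ by a factor of at most
$$\frac{\beta_+(L-\beta_-)}{\beta_-(L-\beta_+)}.$$
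For the values reported in the example of [10], namely $\|\check F\|_1=3$, $\bar e=92736$ and $t=2^{40}$, this factor is below $1.00004$.

The next theorem optimizes over the feedback gain as well.

**Theorem 2.** Consider the bounded-error model with an unstable plant.

(a) If $\bar e\ge1$ and all trajectories of some design tend to zero, whether or not the design is numerically safe, then
$$t>2(1+M)\bar e.$$

(b) For every $\epsilon>0$, there are $F$, $\gamma_0$ and $C$, depending only on the plant and $\epsilon$, such that a reliable rule exists whenever
$$t\ge2(1+M+\epsilon)\bar e+C.$$

For the Gaussian model, define
$$\Psi(\theta):=\max_{c\in\mathbb R}\frac{m_2(c)}{m_2(c)-m_1(c)^2}.$$
Thus $\Psi(\theta)-1$ is the best signal-to-noise ratio of the wrapped variable $Y_c$. Below, *with high probability* means with probability tending to one over the single draw of $E$.

**Theorem 3.** Consider the Gaussian model under (5).

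(a) Fix $F$ and $\gamma_0$ such that $\bar A_c$ is Schur. Let $\bar P-\bar A_c^\top\bar P\bar A_c=I$ and $h_*:=\sqrt{B_p^\top\bar PB_p}/\gamma_0$. Fix $0<h\le h'$ with $h_*\notin[h,h']$, and consider the rules satisfying
$$\frac{hs}{\|x(k)\|}\le\gamma_1(k)\le\frac{h's}{\|x(k)\|}\quad\text{for all }k.\tag{10}$$
For every sufficiently large $\theta$, with high probability, all these rules are mean-square reliable if $h>h_*$, and none is if $h'<h_*$.

(b) If the plant is unstable and $\Psi(\theta)>M^2$, then there are $F$, $\gamma_0$ and $c_*\in(0,\frac12)$, independent of $n$, such that the rule
$$\gamma_1(k)=\frac{c_*q}{\max\{|\check Fx(k)|,\|x(k)\|_\infty\}}\tag{11}$$
is mean-square reliable with high probability.

(c) If the plant is unstable and $\Psi(\theta)<M^2$, then, with high probability, no design achieves $\mathbb E\|x(k)\|^2\to0$ from every initial state.

### 5.2 Proof of Theorem 1

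The proof replaces the quadratic Lyapunov function by a norm that measures the worst-case growth exactly. We use Barabanov's theorem [16] (see also [20]): if a compact set $\mathcal A\ne\{0\}$ of real square matrices has no common invariant subspace other than $\{0\}$ and the whole space, then there is a norm $v$ with $\max_{S\in\mathcal A}v(Sx)=\rho\,v(x)$ for all $x$. Here $\rho$ is the joint spectral radius of $\mathcal A$.

**Lemma 3.** For every norm $N$ and $h>0$, there are $\rho\ge0$ and a norm $v$ such that
$$\max_{|w|\le N(x)/h}v(\bar A_cx+B_pw)=\rho\,v(x)\quad\text{for all }x.\tag{12}$$
We have $\rho<1$ if and only if $h>\mu(N)$. If $\bar A_c$ is Schur and $N(x)=\|Hx\|$, then
$$\mu(N)\le\|H(\zeta I-\bar A_c)^{-1}B_p\|_{H_\infty}.\tag{13}$$

*Proof.* Let $\mathcal A$ consist of the matrices $\bar A_c+B_p\Delta$, where the row $\Delta$ satisfies $|\Delta x|\le N(x)/h$ for all $x$. By the Hahn–Banach theorem, for each $x$ the values $\Delta x$ fill $[-N(x)/h,N(x)/h]$. A nonzero common invariant subspace is therefore $\bar A_c$-invariant and contains $B_p$. By controllability it is the whole space, so Barabanov's theorem gives (12).

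By (12), all solutions of (8) tend to zero exactly when $\rho<1$. The set of $h$ with this property is upward closed. It is also open, because replacing $h$ by $\tilde h$ changes the left side of (12) by at most $|1/h-1/\tilde h|\,v(B_p)N(x)$. Hence this set is $(\mu(N),\infty)$.

Let $\Gamma$ be the right side of (13). By Parseval's identity and causality, every solution of (8) satisfies
$$\Big(\sum_{j\le k}N(x(j))^2\Big)^{1/2}\le C\|x(0)\|+\frac\Gamma h\Big(\sum_{j\le k}N(x(j))^2\Big)^{1/2},$$
with $C$ independent of $k$. For $h>\Gamma$, the solution is square summable, which proves (13). ∎

For part (a), Lemma 1 shows that every step is safe and that the trajectory solves (8) with $h$ replaced by $\gamma_0h/\beta_+>\mu(N)$. Lemma 3 gives $v(x(k+1))\le\rho\,v(x(k))$ with $\rho<1$.

The first claim of (b) is contained in Lemma 1. For the second, consider a numerically safe rule with $\gamma_1\le h/N(x)$. Apply Lemma 3 with $\tilde h:=\gamma_0h/\beta_-\le\mu(N)$, so that $\rho\ge1$. By Lemma 1, the perturbations produced by $e=\pm\bar e$ enclose the interval $[-N(x)/\tilde h,N(x)/\tilde h]$. Since $v$ is convex, one of these two errors gives $v(x(k+1))\ge v(x(k))$. Choosing it at every step prevents convergence from any $x(0)\ne0$.

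Part (c) follows from (a) with $N=N_+$, $h=1$, and from (b) with $N=N_-$, $h=1$. ∎

**Remark 1.** Besides an interval for $\gamma_0$, [10, Theorem 1] requires
$$\frac{h_1}{\|x\|}<\gamma_1<\frac{t-1}{2n_p\|\check F\|_\infty\|x\|_\infty},\tag{14}$$
with $h_1$ given by [10, Eq. (8)]. The upper limit leaves no room for $e(k)$, and this can destroy stability. Take $A_p=B_p=1$, $F=-1$, $\gamma_0=4$, $\bar e\ge4$ and $t>2\bar e+12$. Then $h_1=\frac12+\bar e/4$, and $\gamma_1=(t/8-1)/|x|$ meets the conditions of that theorem. For $x(k)>0$ and $e(k)=-4$, however, (2) gives $y(k)=t/2$, so $x(k+1)>2x(k)$.

Replacing $(t-1)/2$ by $L-\beta_+$ repairs the upper limit, and the repaired limit is at most $1/N_+(x)$. For the lower limit, the Lyapunov estimate [10, Eq. (13)] covers every perturbation with $|w|\le\beta_+/(\gamma_0\gamma_1)$. If that estimate is negative for $\gamma_1\|x\|\ge h$, then $h>\beta_+\mu(\|\cdot\|)/\gamma_0$ by Lemma 3. Hence (9) contains every range certified by that argument after the repair.

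### 5.3 Proof of Theorem 2

Necessity is proved by comparing the volume that the input can remove in one step with the expansion caused by the plant. Sufficiency follows from Theorem 1 and a suitable pole placement.

#### 5.3.1 Lower bound on the modulus

Put $\delta:=\bar e/(t/2-\bar e)$ if $t>4\bar e$, and $\delta:=1$ otherwise. Then $0<\delta\le1$.

**Lemma 4.** At each step of any design, the convex hull of the possible inputs contains $c(1-\delta)$ and $c(1+\delta)$ for some $c\in\mathbb R$.

*Proof.* If the hull contains zero, take $c=0$. Otherwise, all possible values of $y$ have the same strict sign. They then cannot include both $t/2$ and $1-t/2$, so they are $2\bar e+1$ consecutive integers. Their center $y_0$ satisfies $\bar e<|y_0|\le t/2-\bar e$. Hence $t>4\bar e$ and $\delta|y_0|\le\bar e$, and we take $c=y_0/(\gamma_0\gamma_1)$. ∎

For the system (1), define
$$v_0(\xi):=\|\xi\|_1,\qquad v_{j+1}(\xi):=\min_{c\in\mathbb R}\max_\pm v_j\big(A_u\xi+c(1\pm\delta)B_u\big).$$

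**Lemma 5.** Each $v_j$ is a norm, and its unit ball $\mathcal K_j$ has volume $(\delta M)^{-j}\operatorname{vol}\mathcal K_0$.

*Proof.* Suppose that $v_j$ is a norm. Then the minimum is attained, $v_{j+1}$ is absolutely homogeneous, and $\mathcal K_{j+1}=A_u^{-1}\mathcal S$, where
$$\mathcal S:=\{\xi:\text{ for some }c,\text{ both }\xi+c(1\pm\delta)B_u\text{ lie in }\mathcal K_j\}.$$
The set $\mathcal S$ is the projection of a compact, convex, symmetric set, and it contains $\mathcal K_j$. Hence $v_{j+1}$ is a norm.

A line parallel to $B_u$ that misses $\mathcal K_j$ also misses $\mathcal S$. Suppose that such a line meets $\mathcal K_j$ in the chord $\{\xi_0+zB_u:|z|\le\ell\}$. Then $\xi_0+zB_u\in\mathcal S$ exactly when
$$\ell\ge\min_c\big(|z+c|+\delta|c|\big)=\delta|z|.$$
Every chord is thus stretched by $1/\delta$. Fubini's theorem gives $\operatorname{vol}\mathcal S=\operatorname{vol}\mathcal K_j/\delta$, and the map $A_u^{-1}$ divides volume by $M$. ∎

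Now suppose that all trajectories of a design tend to zero. Choose initial states that project to the standard basis vectors $\xi^1,\dots,\xi^{n_u}$. There are finitely many possible errors at each step. By König's lemma, there is $J$ such that every trajectory from these states satisfies $\|\xi(j)\|_1\le\frac12$ for some $1\le j\le J$.

Put $p_k:=\max_iv_k(\xi^i)$, so that $v_k\le p_k\|\cdot\|_1$. Fix $k\ge J$ and start from $\xi^i$. By Lemma 4 and convexity, the errors can be chosen successively so that
$$v_{k-j-1}(\xi(j+1))\ge v_{k-j}(\xi(j)),\qquad0\le j<k.$$
For some $1\le j\le J$, we then have $v_k(\xi^i)\le v_{k-j}(\xi(j))\le p_{k-j}/2$. Hence
$$p_k\le\tfrac12\max_{1\le j\le J}p_{k-j},$$
so $p_k\to0$. Since $\mathcal K_k\supset p_k^{-1}\mathcal K_0$, Lemma 5 forces $\delta M<1$. As $M\ge1$, this excludes $\delta=1$ and yields $M\bar e<t/2-\bar e$. Part (a) follows.

#### 5.3.2 Attainment of the bound

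For a stabilizing gain $K$, let $T_K(\zeta):=K(\zeta I-A_p-B_pK)^{-1}B_p$. The following bounds are known [12, 14]. We include a proof that covers eigenvalues on the unit circle.

**Lemma 6.** For an unstable plant and $\epsilon>0$, there are stabilizing gains $K_1,K_2$ with
$$\|T_{K_1}\|_{H_\infty}<M+\epsilon,\qquad\|T_{K_2}\|_{H_2}^2<M^2-1+\epsilon.$$

*Proof.* Take $r\in(0,1)$ larger than the moduli of all stable eigenvalues. Put
$$\chi(\zeta):=\prod_i(\zeta-\lambda_i/r),\qquad\chi^*(\zeta):=\zeta^{n_u}\chi(1/\zeta),\qquad\alpha:=\chi(0).$$
Then $\alpha$ is real and $|\alpha|=Mr^{-n_u}>1$. The zeros of $\chi^*$ lie in the open unit disk, and $|\chi^*|=|\chi|$ on the unit circle. The real polynomials
$$D_1:=\frac{\alpha\chi^*-\chi}{\alpha^2-1},\qquad D_2:=\frac{\chi^*}{\alpha}$$
are monic and have all their zeros in the open unit disk, by Rouché's theorem in the case of $D_1$.

Choose $K_i$ to keep the stable eigenvalues and to move the others to $r$ times the zeros of $D_i$. The identity $1+T_K=\det(\zeta I-A_p)/\det(\zeta I-A_p-B_pK)$ gives $1+T_{K_i}(r\zeta)=\chi(\zeta)/D_i(\zeta)$. Thus
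$$T_{K_1}(r\zeta)=\alpha\frac{\alpha\chi-\chi^*}{\alpha\chi^*-\chi},\qquad1+T_{K_2}(r\zeta)=\alpha\frac\chi{\chi^*}.$$
Both expressions have modulus $|\alpha|$ on $|\zeta|=1$. By the maximum principle outside that circle, $\|T_{K_1}\|_{H_\infty}\le|\alpha|$ and $1+\|T_{K_2}\|_{H_2}^2=\|1+T_{K_2}\|_{H_2}^2\le\alpha^2$. It remains to take $r$ close to one. ∎

By Lemma 6 and continuity, there is a rational stabilizing $F$ with $\|T_F\|_{H_\infty}<M+\epsilon$. It is nonzero because the plant is unstable. Let $\gamma_0$ be a multiple of a common denominator of its entries, so that $\bar F=F$. For $N(x):=\sqrt{(\check Fx)^2+\|x\|^2}$, inequality (13) gives
$$\mu(N)^2\le\gamma_0^2\|T_F\|_{H_\infty}^2+\|(\zeta I-\bar A_c)^{-1}B_p\|_{H_\infty}^2.$$
Fix $\gamma_0$ so large that $\mu(N)<\gamma_0(M+\epsilon)$, and put $C:=(1+M+\epsilon)\|\check F\|_1+2$.

The assumption on $t$ now reads $L\ge(1+M+\epsilon)\beta_+$. In particular, $\beta_+<L$ and $\|\check F\|_\infty\le2\beta_+\le L$. With $h:=(M+\epsilon)\beta_+$, we have $h>\beta_+\mu(N)/\gamma_0$ and $N_+\le N/(L-\beta_+)\le N/h$. By Theorem 1(a), the rule $\gamma_1=h/N(x)$ is reliable. This proves (b). ∎

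### 5.4 Proof of Theorem 3

The expected change of a quadratic function of the state depends only on the first two moments of the input, which Lemma 2 provides. In each part, we work on an event where $\eta_n$ is below a small fixed constant. This event has high probability, and the estimates on it hold at all steps.

#### 5.4.1 Critical quantization gain

Let a rule satisfy (10), and put $c:=\gamma_1\check Fx/q$. For large $\theta$ and $n$, we have $|c|\le\frac14$ and $\gamma_1\|x\|_\infty\le q/4$. Since $\check F$ is fixed and $q\to\infty$, the three overflow bounds in Definition 2 hold.

Define
$$W:=\frac{y-\gamma_1\check Fx}{s}=\frac qs\Big(\frac yq-c\Big).$$
By (7), the first two conditional moments of $W$ approach those of $\theta(Y_c-c)$, uniformly in the step and the rule. The latter variable equals $Z$ when $|Z|<\theta/4$, and its magnitude never exceeds $\theta$. Consequently, for any $\eta>0$ and every sufficiently large $\theta$, with high probability,
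$$|\mathbb E_kW|\le\eta,\qquad|\mathbb E_kW^2-1|\le\eta.$$

Write $\hat h:=\gamma_1\|x\|/s\in[h,h']$. Then $x(k+1)=\bar A_cx+B_p\|x\|W/(\gamma_0\hat h)$. For $V(x):=x^\top\bar Px$, this gives
$$\mathbb E_kV(x(k+1))-V(x)=\Big(-1+\frac{h_*^2}{\hat h^2}+O(\eta)\Big)\|x\|^2,$$
where the implied constant depends only on the plant, $F$, $\gamma_0$ and $h$. For small $\eta$, the coefficient is bounded above by a negative constant if $h>h_*$, and it is positive if $h'<h_*$. In the first case $\mathbb EV(x(k))$ decays geometrically, and in the second it never decreases. This proves (a).

#### 5.4.2 Sufficiency of the modulus condition

Since $\Psi(\theta)>1$, the function $m_1$ is nonzero at a maximizer in the definition of $\Psi$. By symmetry and $m_1(0)=m_1(\frac12)=0$, there is a maximizer $c_*\in(0,\frac12)$.

By Lemma 6, choose a stabilizing $K$ with $\|T_K\|_{H_2}^2<\Psi(\theta)-1$. Let $A_K:=A_p+B_pK$, and solve
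$$P-A_K^\top PA_K=K^\top K+\epsilon I.$$
Since $B_p^\top PB_p=\|T_K\|_{H_2}^2+O(\epsilon)$, we may fix $\epsilon>0$ with $B_p^\top PB_p\le\Psi(\theta)-1$.

Wrap-around multiplies the mean signal by $\phi:=m_1(c_*)/c_*$. We compensate for it by taking $F:=K/\phi$. Fix $\gamma_0\ge1$, to be specified below. The rule (11) gives
$$\|\check x\|_\infty\le c_*q+\tfrac12,\qquad|\check F\check x|\le c_*q+\tfrac12\|\check F\|_1,$$
so the overflow bounds hold for large $n$. The input is
$$u=\frac{\max\{|\bar Fx|,\|x\|_\infty/\gamma_0\}}{c_*}\cdot\frac yq.$$
With $\eta:=1/\gamma_0+\eta_n$, we claim that
$$\mathbb E_ku=Kx+O(\eta)\|x\|,\qquad\operatorname{Var}_ku=\frac{(Kx)^2}{\Psi(\theta)-1}+O(\eta)\|x\|^2,\tag{15}$$
where the implied constants do not depend on $\gamma_0$ or $n$.

If $|\check Fx|\ge\|x\|_\infty$, then $\gamma_1\check Fx/q=c_*\operatorname{sgn}(\check Fx)$. In this case, (15) follows from (7), the parity of $m_1$ and $m_2$, and the relations
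$$\phi\bar F=K+O(1/\gamma_0),\qquad\Psi(\theta)-1=\frac{m_1(c_*)^2}{m_2(c_*)-m_1(c_*)^2}.$$
If $|\check Fx|<\|x\|_\infty$, then both $|u|$ and $|Kx|$ are $O(\|x\|/\gamma_0)$, because $|y/q|\le\frac12$. So (15) holds in this case too.

For $V(x):=x^\top Px$, we conclude that
$$\mathbb E_kV(x(k+1))=V(A_px+B_p\mathbb E_ku)+B_p^\top PB_p\operatorname{Var}_ku\le V(x)-(\epsilon-O(\eta))\|x\|^2.$$
Choosing first $\gamma_0$ and then $n$ large proves (b).

#### 5.4.3 Necessity of the modulus condition

By definition, $m_1^2\le(1-1/\Psi(\theta))m_2$, and $m_2$ has a positive minimum. Since $\Psi(\theta)<M^2$, inequality (6) shows that, with high probability, every design satisfies
$$(\mathbb E_k'u)^2\le(1-M^{-2})\,\mathbb E_k'u^2\tag{16}$$
at every step. Here we used that $u$ is $y$ times a factor fixed before encryption.

For positive definite $P$, consider the modified Riccati map familiar from control over lossy channels [21],
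$$\mathcal R(P):=A_u^\top\Big(P-(1-M^{-2})\frac{PB_uB_u^\top P}{B_u^\top PB_u}\Big)A_u.$$
Expanding the square in (1), applying (16), and minimizing over $\mathbb E_k'u^2$ gives
$$\mathbb E_k'\,\xi(k+1)^\top P\xi(k+1)\ge\xi(k)^\top\mathcal R(P)\xi(k).$$
The matrix $\mathcal R(P)$ is positive definite, and $\det\mathcal R(P)=M^2\cdot M^{-2}\det P=\det P$. Iterating from $P=I$, we obtain
$$\mathbb E\|\xi(k)\|^2\ge\xi(0)^\top\mathcal R^k(I)\xi(0).$$
Summed over the standard basis vectors $\xi(0)$, the right side is $\operatorname{tr}\mathcal R^k(I)$. This trace is at least $n_u$, because $\det\mathcal R^k(I)=1$. Mean-square convergence therefore fails for at least one of these initial states, which proves (c). ∎

**Remark 2.** We have $\Psi(\theta)\sim\theta^2/4$ as $\theta\to\infty$. For the upper bound, use $m_2\le\frac14$ and
$$2\pi^2\operatorname{Var}Y_c\ge1-\mathbb E\cos2\pi(Y_c-m_1(c))\ge1-\exp(-2\pi^2/\theta^2).$$
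For the lower bound, each fixed $c\in(0,\frac12)$ gives $m_2(c)\to c^2$ and $\theta^2\operatorname{Var}Y_c\to1$. For large $M$, the transition in Theorem 3 thus occurs near $q=2Ms$.

If $\sigma$ and $\nu$ are fixed, the moduli in (5) have order $\sqrt{n\log n}$. In contrast, for an unstable plant and $t=q$, Theorem 2(a) with the bound (4) forces $q$ to be at least of order $n\log n$.

**Remark 3.** The necessary conditions concern the decoder (2). They do not cover actuators that use stored inputs to undo wrap-around, as in [8, 9]. The rules attaining the limits in Theorems 1(c), 2(b) and 3(b) need $|\check Fx|$ on the plant side. If the feedback gain must be hidden there, one can use (10), or (9) with a rule based on a standard norm, possibly at the cost of a larger modulus.

## 6. Numerical Example

This section compares the conditions on a plant for which they can be evaluated by hand. The figures come from the formulas and not from simulation, and no security level is claimed for the parameters.

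### 6.1 Example Setup

Let $n_p=9$ and
$$x_j(k+1)=x_{j+1}(k)\quad(j\le8),\qquad x_9(k+1)=2x_1(k)+u(k).$$
The characteristic polynomial is $\zeta^9-2$, so $M=2$. Take $F=[-2\ 0\ \cdots\ 0]$ and $\gamma_0=3$. Then $\check F=[-6\ 0\ \cdots\ 0]$, $\beta_+=\bar e+3$, and $\bar A_c$ is the shift matrix. With $n=1024$, $\sigma=4$, $\kappa=6$, $\nu=2$ and $t=q=2^d$, the bound (4) is
$$\bar e=216\,(\|\check F\|_\infty+2050d).$$

### 6.2 Results

For any positive definite $\bar Q$, the solution of $\bar P-\bar A_c^\top\bar P\bar A_c=\bar Q$ satisfies $B_p^\top\bar PB_p\ge9\lambda_{\min}(\bar Q)$. The formula [10, Eq. (8)] then gives
$$h_1\ge\frac{\bar e}{\gamma_0}\sqrt{\frac{B_p^\top\bar PB_p}{\lambda_{\min}(\bar Q)}}\ge\bar e.$$
For a state on a coordinate axis, the interval (14) is therefore empty unless $t>108\bar e$. This requires $d\ge31$.

Because $\bar A_c$ is the shift, $\mu(\|\cdot\|_\infty)\le1$. By Theorem 1(a), the rule
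$$\gamma_1(k)=\frac{L-\beta_+}{6\|x(k)\|_\infty}$$
is reliable whenever $t>6\bar e+20$. This holds for $d=27$. Conversely, Theorem 2(a) shows that every design needs $2^d>6\cdot216\cdot2050d$, which fails for $d\le26$. Hence $2^{27}$ is exactly the smallest modulus $t=q$ in the bounded-error model, and a rule using only a norm of the state attains it.

In the Gaussian model, $d=14$ gives $s\approx1016$ and $q/s\approx16.1$. At this value of $\theta$, the quotient defining $\Psi$ is about $17$ at $c=\frac14$, well above $M^2=4$. Since Theorem 3 is a limit statement, this figure indicates the further saving but does not certify it at $n=1024$.

## 7. Conclusion

We derived two-sided reliability conditions for single-input, dynamic-key LWE-based state feedback with a rescaling decoder. When bounded encryption errors dominate rounding errors, the limits on the state quantization gain are determined up to rounding terms. For unstable plants, the optimal ratio of modulus to error bound tends to $2(1+M)$. For untruncated Gaussian errors in the regime (5), mean-square reliability of an unstable plant is achievable with high probability when $\Psi(\theta)>M^2$, and impossible with high probability when $\Psi(\theta)<M^2$.

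Finite-dimension error estimates for the Gaussian criterion, multi-input plants, and decoders with memory remain for future work.
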